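# The possible null distributions of the asymptotic test for power-law cross-correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blythe proposed a test for power-law cross-correlation which rests on a Gaussian limit for the coefficients of Detrended Cross-Correlation Analysis (DCCA). We determine how far this limit extends, for Hurst exponents $H,G\in(1/2,1)$ and finitely many window sizes in fixed ratios. Given any rates at which the size and number of windows diverge, we construct two independent mixing time-series which have exactly the covariance of fractional Gaussian noise and whose partial sums converge to fractional Brownian motion. With overlapping windows, their lagged DCCA coefficients converge along subsequences to *every* centred stationary process whose spectral density is dominated by that of the Gaussian limit. No other limit is possible under these assumptions. With disjoint windows we obtain every scale mixture of the Gaussian limit whose variance is no larger. In both cases the worst Type I error at critical value $\phi$ has exact order $\phi^{-2}$. For linear time-series we show that the test is valid throughout Blythe's model if and only if $H+G<3/2$.

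## 1 Introduction

DCCA, introduced by Podobnik and Stanley [1], is widely used to detect interactions between long-range dependent signals in finance, geophysics and neuroscience. Its output is summarized by correlation coefficients [2], whose critical values were initially obtained largely by simulation [3]. Blythe [4] (see also [5]) replaced simulation by a central limit theorem, building on the work of Bardet and Kammoun [6]. The theorem is derived for fractional Gaussian noise (fGn) and transferred to linear time-series through the convergence of their partial sums to fractional Brownian motion (fBm). Blythe conjectured that some constraint on non-linearity could replace linearity, and suggested that his restriction on the record length could be relaxed. Prass and Pumi [7] have since obtained moment formulas and laws of large numbers for general stationary series.

This paper asks which null distributions are compatible with the two ingredients of Blythe's argument, namely a power-law covariance and an fBm limit. For overlapping windows and fGn covariances we give the complete list. We also identify the range of Hurst exponents on which the original linear model suffices.

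### 1.1 DCCA and the setting of the problem

Fix $H_1=H$ and $H_2=G$ in $(1/2,1)$. Throughout, $Y_1$ and $Y_2$ are **independent**, centred, strictly stationary series of finite variance, with partial sums $X_j(t)=\sum_{s=1}^tY_j(s)$. We call the pair *admissible* if, for $j=1,2$,

$$\gamma_j(t):=\mathbb E\,Y_j(0)Y_j(t)=L_j(t)\,t^{2H_j-2}\qquad(t\ge1)\tag{1}$$

with $L_j$ eventually positive and slowly varying, and $X_j(\lfloor n\,\cdot\rfloor)/\sqrt{\operatorname{Var}X_j(n)}$ converges in law to standard fBm with exponent $H_j$.

A series is *linear* if it is a square-summable moving average of centred i.i.d. variables of finite variance. Linear series satisfying (1) are admissible (Proposition A.1). They form the model of [4], apart from polynomial trends, which detrending removes.

Fix a degree $d\ge1$. In each window of a given size, DCCA subtracts from $X_1$ and $X_2$ their least-squares polynomials of degree $d$. Averaging the product of the residuals within and over windows gives $F^2_{X_1,X_2}$, and

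$$\rho_{DCCA}=F^2_{X_1,X_2}\Big/\sqrt{F^2_{X_1,X_1}F^2_{X_2,X_2}},\qquad 0/0:=0 .$$

The windows are either *disjoint*, as in [4], or *overlapping*, with every starting point used, as in [1]. Statements which do not specify the type hold for both.

#### 1.1.1 The coefficients across scales and the test

We use window sizes $c_1n<\dots<c_rn$, with fixed positive integers $c_i$, on a record of length $N$. A *design* is a sequence $(n_k,N_k)$ with $n_k\to\infty$ and $M_k:=N_k/n_k\to\infty$. We usually omit $k$ from $n,N,M$. For a lag $u\in\mathbb R$ put

$$Z_k(u)=\sqrt M\,\Big(\rho_{DCCA}\big(c_in;\ Y_1,\ Y_2(\cdot+\lfloor nu\rfloor)\big)\Big)_{i\le r}.$$

Convergence of these processes means convergence of finite-dimensional distributions. A *null limit* of the pair is a limit of $Z_k$ along a subsequence.

For two fGns the only null limit is a centred stationary Gaussian process $Z^*$. Its covariance $\Theta(u)=\mathbb E\,Z^*(0)Z^*(u)^\top$ is given in Equation (7) below.

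With known exponents, the test of [4] fixes $\phi>0$ and $1\le\kappa\le r$. It rejects when at least $\kappa$ of the numbers $Z_{k,i}(0)/\sqrt{\Theta_{ii}(0)}$ exceed $\phi$, or at least $\kappa$ are below $-\phi$. The *nominal level* $\alpha(\phi)$ is the probability of this event for $Z^*$. The *Type I error* on a given pair is the upper limit of the rejection probability as $k\to\infty$.

#### 1.1.2 Problems with approximation by fractional Brownian motion

Convergence to fBm describes any fixed number of windows. The test uses a growing number, and so it is exposed to two effects which the fBm limit does not record. First, the higher-order structures of two independent series may be matched over long stretches. Second, the functions $L_j$ may contain faint oscillations at a common frequency, which detrending does not remove.

#### 1.1.3 Earlier counterexamples

Normalized sums of an ergodic process can have any limit law [8], and independence of all tuples of a fixed size does not force a central limit theorem [9]. In those constructions the summands are designed directly. Here they must be products of two independent series, each with a prescribed covariance and a Gaussian scaling limit. We borrow from that literature the device of working on widely separated scales.

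It is also known that a power-law covariance need not give a power-law spectral density [10]. The boundary $H+G=3/2$ is familiar for statistics without detrending; see [11]. Detrending removes this boundary for fGn [4]. We show that it does not do so throughout the model (1).

## 2 Results and method

We shall refer to the following condition, which fGn covariances always satisfy.

**(C)** Either $H+G<3/2$, or at least one of $\gamma_1,\gamma_2$ is eventually monotone.

### 2.1 The asymptotic distributions for non-linear time-series

Let $f_j(\omega)\propto|\omega|^{-2H_j-1}$ be the spectral density of fBm, normalized by $\int|e^{\mathrm i\omega}-1|^2f_j=1$. Let $W(\omega)$ be the squared distance in $L^2[0,1]$ from $t\mapsto e^{\mathrm i\omega t}$ to the polynomials of degree at most $d$. It is positive for $\omega\neq0$. Define

$$\mu_i=\prod_{j=1}^2\Big(\int W(c_i\omega)f_j(\omega)\,d\omega\Big)^{1/2},\qquad \theta_i(\omega)=\frac{W(c_i\omega)\sqrt{2\pi f_1(\omega)f_2(\omega)}}{\mu_i}.$$

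For overlapping windows, $Z^*$ has spectral density matrix $\theta\theta^\top$. Let $\mathcal S$ be the class of centred, strictly stationary, $\mathbb R^r$-valued processes on $\mathbb R$ with a spectral density matrix at most $\theta\theta^\top$ in the positive semidefinite order.

**Theorem 1.** *Fix $H,G\in(1/2,1)$, $d\ge1$, the $c_i$, the type of window and any design. There is an admissible pair, mixing in the sense of ergodic theory and having exactly the covariances of fGn, with the following properties.*

*(a) $SZ^*$ is a null limit for every random variable $S\ge0$ independent of $Z^*$ with $\mathbb ES^2\le1$.*

*(b) If the windows overlap, every process in $\mathcal S$ is a null limit.*

*Conversely, if the windows overlap, every null limit of every admissible pair satisfying (C) belongs to $\mathcal S$.*

Thus for overlapping windows a single pair exhibits every limit that stationarity and second moments permit.

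### 2.2 The boundary for linear time-series

Put $\beta(M)=M^{H+G-3/2}$ if $H+G>3/2$, and $\beta(M)=\sqrt{\log M}$ if $H+G=3/2$.

**Theorem 2.** *Fix parameters and a design as in Theorem 1.*

*(a) For every linear pair satisfying (1) and (C), $Z_k$ converges to $Z^*$.*

*(b) Let $H+G\ge3/2$, $\delta>0$ and $0<\phi_k=o(\beta(M_k))$. There is a Gaussian linear pair satisfying (1) for which*

$$\limsup_k\ \Pr\Big(\min_iZ_{k,i}(0)>\phi_k\ \text{ or }\ \max_iZ_{k,i}(0)<-\phi_k\Big)=1 .$$

*The ratio of each $\gamma_j$ to the corresponding fGn covariance lies in $[1-\delta,1+\delta]$ and tends to $1$.*

*(c) Let $H+G\ge3/2$. For every admissible pair whose $L_j$ have positive finite limits, $Z_k(0)/\beta(M_k)\to0$ in probability.*

Part (a) needs no upper bound on $N$ in terms of $n$. Part (b) shows that, for $H+G\ge3/2$, the central limit theorem of [4, Proposition D.9] fails under every growth condition fixed in advance of the series. Parts (b) and (c) identify $\beta(M)$ as the exact order of the critical values needed when the $L_j$ have positive finite limits.

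### 2.3 How the examples are built

Theorem 1 combines two steps. First we take two trains of random pulses, spaced $m\ell$ and $(m+1)\ell$ apart and positioned independently. Like the scales of a vernier, they come into alignment once in each period $m(m+1)\ell$. On a record of that length the cross-correlation is therefore determined by one encounter, and the pulses can be chosen to give it the desired law.

These trains are sparse and far from Gaussian. We therefore pass both through the same all-pass filter, which spreads a pulse over a time much longer than the spacing but much shorter than the record. Each series becomes nearly Gaussian, while the filter almost cancels from their cross-correlation. Such cancellation underlies pulse compression in radar [12], and the Gaussianizing effect of filters is classical [13]. Finally we place one such construction in each of infinitely many disjoint frequency bands.

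For Theorem 2(b) we add to each fBm faint, independent oscillations at shared frequencies, with long-range dependent amplitudes.

## 3 The Type I error rate

### 3.1 Checking the worst case

**Corollary 3.** *For every design and $\phi>0$, let $\alpha^*(\phi)$ be the supremum of the Type I error over admissible pairs satisfying (C). Then*

$$0<\frac{1}{\phi^2}\sup_{0<x\le\phi}x^2\alpha(x)\ \le\ \alpha^*(\phi)\ \le\ \frac{r}{\kappa\phi^2}.$$

*The same bounds hold for mixing admissible pairs with fGn covariances. Over linear pairs satisfying (1), the supremum is $\alpha(\phi)$ if $H+G<3/2$ and $1$ otherwise.*

*Proof.* For the lower bound, apply Theorem 1(a) with $S=\phi/x$ with probability $x^2/\phi^2$ and $S=0$ otherwise. By Proposition B.1, the range of $\Theta(0)$ contains the first column of $\int\theta\theta^\top$. Its entries are positive, so $\alpha(x)>0$.

Rejection implies $\sum_iZ_{k,i}(0)^2/\Theta_{ii}(0)\ge\kappa\phi^2$. Propositions A.1 and B.1 and Markov's inequality give the upper bound. The last assertion follows from Theorem 2. ∎

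### 3.2 Checking a single window size

Let $r=1$ and $\phi\ge1.2$. The choice $x=1.2$ gives $\alpha^*(\phi)\ge0.33/\phi^2$.

For overlapping windows we can do better. Take independent $A,\Omega,\vartheta$, where $\mathbb EA^2=2$, $\Omega$ has density $\theta^2/\Theta(0)$, and $\vartheta$ is a uniform phase. Then $\sqrt{\Theta(0)}A\cos(\Omega u+\vartheta)$ belongs to $\mathcal S$. If $A$ takes the values $0$ and $\phi/\cos x$, the rejection probability is $4x\cos^2x/(\pi\phi^2)$. At $x=0.65$ this exceeds $0.52/\phi^2$.

| Nominal level | Lower bound, disjoint | Lower bound, overlapping | Upper bound |
|---|---|---|---|
| $0.05$ | $0.085$ | $0.135$ | $0.261$ |
| $10^{-3}$ | $0.030$ | $0.048$ | $0.093$ |
| $10^{-6}$ | $0.013$ | $0.021$ | $0.042$ |

A small nominal level $\alpha$ thus guarantees an error of order only $1/\log(1/\alpha)$.

## 4 Conclusion

Exact knowledge of the covariances, mixing and convergence to fBm together justify Chebyshev's inequality for the DCCA test, and nothing better than a constant multiple of it. Any extension of the Gaussian calibration to non-linear series therefore needs a further assumption. For linear series, condition (C) suffices.

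Our examples depend on the design, and their limits are taken along subsequences. For disjoint windows we have determined the order of the worst error but not the full set of null limits. That set, and the exact constant in Corollary 3, remain open.

# Appendices

## A Model assumptions and reduction to a bilinear form

Write $\langle t\rangle=1+|t|$, $p=c_1\cdots c_r$, $y^u=y(\cdot+u)$ and $\hat g(\omega)=\int g(t)e^{-\mathrm i\omega t}dt$. A spectral density $f$ corresponds to the covariance $\int e^{\mathrm i\omega t}f(\omega)d\omega$. Constants $C$ do not depend on $k$.

Extend $X_j$ to negative times by its increments, and interpolate linearly. Put $\sigma_j(n)^2=\operatorname{Var}X_j(n)$ and $x_j(t)=X_j(nt)/\sigma_j(n)$. By (1) and Karamata's theorem,

$$\sigma_j(n)^2\sim \frac{n^2\gamma_j(n)}{H_j(2H_j-1)}.$$

Hence the covariance of $x_j$ converges locally uniformly to that of fBm. Potter's bounds give $\mathbb E|x_j(t)-x_j(s)|^2\le C|t-s|^{2H_j-\delta}$ for $|t-s|\le1$ and any $\delta>0$. Since $H_j>1/2$, the $x_j$ are tight in the locally uniform topology. So only finite-dimensional convergence to fBm ever needs checking.

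Let $D_{i,v}x$ be the residual of $t\mapsto x(v+t)$ on the grid $\{1/n,2/n,\dots,c_i\}$. Let "av" denote averaging over the grid variables, and put

$$q_{i,v}(x,y)=\operatorname{av}(D_{i,v}x\cdot D_{i,v}y).$$

For disjoint windows let $\lambda_i$ be $c_i$ times counting measure on $c_i\mathbb Z$. For overlapping windows let it be $1/n$ times counting measure on $\mathbb Z/n$. Define

$$T_i(x,y)=\frac1{\mu_i\sqrt M}\int_{[0,M-c_i]}q_{i,v}(x,y)\,\lambda_i(dv).\tag{2}$$

Inside $T$, a lag $u$ is rounded to $\lfloor nu\rfloor/n$.

A superscript $\infty$ denotes the continuum version, in which the grid becomes $[0,c_i]$ and the overlapping $\lambda_i$ becomes Lebesgue measure. The orthonormal polynomials of the grid converge to those of the interval. Thus the $D_{i,v}$ are uniformly bounded in the supremum norm, and converge to $D^\infty_{i,v}$ uniformly on bounded equicontinuous families.

**Proposition A.1.** *Linear pairs satisfying (1) are admissible. For every admissible pair,*

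$$Z_{k,i}(u)=(1+o_P(1))\,T_i(x_1,x_2^u).$$

*Proof.* For the first claim we use the argument of [14]. A fixed linear combination of the variables $X_j(\lfloor nt\rfloor)$ has the form $\sum_sw_s\varepsilon_s$, with $\|w\|_2=O(\sigma_j(n))$ and $\|w-w(\cdot+1)\|_2=O(1)$. Telescoping gives

$$\sup_s w_s^2\le2\|w\|_2\,\|w-w(\cdot+1)\|_2=o(\sigma_j(n)^2),$$

so Lindeberg's theorem applies.

For the second claim let $b$ be a multiple of $p$, and put $A_b=b^{-1}\int_{[0,b)}q_{i,v}(x_j,x_j)\lambda_i(dv)$. As $n\to\infty$, this non-negative variable converges in law, and in expectation, to its fBm counterpart $A_b^\infty$. It is therefore uniformly integrable. By the ergodic theorem, $A_b^\infty\to a:=\int W(c_i\omega)f_j\,d\omega$ in $L^1$ as $b\to\infty$.

Split the record into stretches of length $b$. By stationarity, the normalized detrended variance $F$ satisfies $\limsup_k\mathbb E|F-a|\le\mathbb E|A_b^\infty-a|$. Letting $b\to\infty$ shows that the normalized denominator of $\rho_{DCCA}$ tends to $\mu_i$ in probability, at every lag. Finally, $\lambda_i[0,M-c_i]\sim M$. ∎

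## B Covariance expressions

Suppressing $i,i'$, let $R_j(z)$ be the kernel $(t,t')\mapsto\mathbb E[D_{i,0}x_j(t)\,D_{i',z}x_j(t')]$, and let $|R_j(z)|$ be its supremum norm. Independence gives

$$\mathbb E\,T_i(x_1,x_2^u)T_{i'}(x_1,x_2^{u'})=\frac1{M\mu_i\mu_{i'}}\iint\operatorname{av}\big[R_1(v'-v)R_2(v'-v+u'-u)\big]\lambda_i(dv)\lambda_{i'}(dv'),\tag{3}$$

with the ranges of integration in (2).

A residual has the form $\sigma_j(n)^{-1}\sum_{a=1}^{c_in}w_aY_j(nv+a)$ with $|w_a|\le C$. Moreover $\sum_aw_a=0$, because $d\ge1$. We may therefore subtract a constant from $\gamma_j$ when computing $R_j$. For $|z|\ge2c_r$ this gives

$$|R_j(z)|\le \frac C{\gamma_j(n)}\operatorname{osc}\big\{\gamma_j(s):\ \big|s-n|z|\big|\le c_rn\big\},\tag{4}$$

where osc is the maximum minus the minimum. On bounded sets, $R_j$ converges uniformly to the fBm kernel $R_j^\infty$. Potter's bounds then give, for all large $n$,

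$$|R_j(z)|\le C\langle z\rangle^{2H_j-2+\delta}.\tag{5}$$

If $\gamma_j$ is eventually monotone, the bounds (4) telescope, so that

$$\int_{|v'-v|\ge A}|R_j(v'-v)|\,\lambda_{i'}(dv')\le C\langle A\rangle^{2H_j-2+\delta}\qquad(A\ge0).\tag{6}$$

**Proposition B.1.** *Assume (1) and (C). Along lags in $\mathbb Z/n$ converging to $u,u'$, expression (3) converges to $\Theta_{ii'}(u'-u)$, where*

$$\Theta_{ii'}(u)=\frac1{p\mu_i\mu_{i'}}\int_{[0,p)}\int_{\mathbb R}\operatorname{av}\big[R_1^\infty(v'-v)R_2^\infty(v'-v+u)\big]\lambda^\infty_{i'}(dv')\lambda^\infty_i(dv).\tag{7}$$

*The function $\Theta$ is continuous. For overlapping windows, $\Theta(u)=\int e^{\mathrm i\omega u}\theta\theta^\top d\omega$. For disjoint windows, $\Theta(0)\succeq\int\theta\theta^\top d\omega$.*

*Proof.* By (C), (5) and (6), the contribution of $|v'-v|>A$ to (3) tends to zero as $A\to\infty$, uniformly for large $n$ and bounded lags. The remaining part converges because the $R_j$ converge locally uniformly and the $\lambda_i$ have period $p$. This proves (7) and continuity.

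Put $a_i(\omega)=D^\infty_{i,0}e^{\mathrm i\omega\cdot}$. Then $|a_i|\le C\min(1,\omega^2)$, $\operatorname{av}|a_i|^2=W(c_i\omega)$, and

$$R_j^\infty(z)(t,t')=\int e^{\mathrm i\omega z}\,\overline{a_i(\omega)(t)}\,a_{i'}(\omega)(t')\,f_j(\omega)\,d\omega.\tag{8}$$

Plancherel's theorem gives the overlapping formula.

Up to $O(M^{-1/2})$ in $L^2$, the overlapping $T$ is the average of the disjoint $T$ over the $np$ joint shifts of the pair by $0,1/n,\dots,p-1/n$. Jensen's inequality gives the last assertion. ∎

The next fact is standard (compare [15]).

**Proposition B.2.** *Let $\varepsilon,\varepsilon'$ be independent i.i.d. sequences with fixed centred laws of variance one. If $\|A_k\|_{HS}\to v$ and $\|A_k\|_{op}\to0$, then $\varepsilon^\top A_k\varepsilon'$ converges in law to $\mathcal N(0,v^2)$.*

*Proof.* Replacing the variables by bounded standardized ones at $L^2$ distance $\delta$ changes the form by at most $2\delta\|A_k\|_{HS}$ in $L^2$. We may therefore assume boundedness. For $b=A_k^\top\varepsilon$, expanding fourth moments bounds both $\operatorname{Var}\|b\|_2^2$ and $\mathbb E\sum_sb_s^4$ by $C\|A_k\|_{op}^2\|A_k\|_{HS}^2$. Apply Lyapunov's theorem conditionally on $\varepsilon$. ∎

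## C Details of the construction

### C.1 Pulses, trains and the filter

Fix $0<\epsilon<\min(1/2,\pi/p)$ and the band $B=\{\epsilon\le|\omega|\le1/\epsilon\}$. Let $\Delta$ be a random variable with all moments whose characteristic function vanishes outside $(-\epsilon,\epsilon)$. A density proportional to $|\hat\varphi|^2$, with $0\ne\varphi\in C_c^\infty(-\epsilon/2,\epsilon/2)$, has this property.

A *pulse* is a random function $g=g^0(\cdot-\Delta)$. Here $g^0$ is real, continuous and independent of $\Delta$, its Fourier transform is supported in $B$, and

$$\|g^0\|_*:=\sup_t\langle t\rangle^2|g^0(t)|\in L^2 .$$

Then $\|g\|_*\in L^2$. Also $\mathbb Eg=0$, since $\mathbb E\hat g(\omega)=\mathbb E\widehat{g^0}(\omega)\,\mathbb Ee^{-\mathrm i\omega\Delta}=0$.

The *train* of $g$ with spacing $K$ is

$$U(t)=\sqrt K\sum_{a\in\mathbb Z}g_a(t-\tau-aK),$$

where the $g_a$ are independent copies of $g$, and $\tau$ is independent and uniform on $[0,K)$. The train is centred and stationary. Its spectral density is $\mathbb E|\hat g|^2/2\pi$, whatever the value of $K$.

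With $J_a$ denoting the Bessel functions, define

$$\Phi x=\sum_{a\in\mathbb Z}J_a(\Lambda)\,x(\cdot+ap).$$

The transfer function is $e^{\mathrm i\Lambda\sin p\omega}$, so $\Phi$ preserves spectral densities and $L^2(\mathbb R)$ norms. We use Landau's bound [16]: $|J_a(x)|\le|x|^{-1/3}$ for all integers $a$ and real $x\ne0$.

**Proposition C.1.** *Fix a pulse $g$. If $K\to\infty$ and $K\Lambda^{-2/3}\to0$, then $\Phi U$ converges in finite-dimensional distributions to the centred Gaussian process with the same spectral density.*

*Proof.* A linear combination of translates of $g$ is a pulse, so it suffices to treat $\Phi U(0)$. Given $\tau$, this is a sum of independent centred terms. The $a$-th is bounded by $C\sqrt K\Lambda^{-1/3}\|g_a\|_*$. The expectation of the conditional Lindeberg sum at threshold $\delta$ is thus at most

$$\mathbb E\big[\|g\|_2^2\,;\ C\sqrt K\Lambda^{-1/3}\|g\|_*>\delta\big]\to0 .$$

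The conditional variance is $V(\tau)=K\sum_aP(-\tau-aK)$, where $P(t)=\mathbb E(\Phi g(t))^2$. Its Fourier coefficients are the numbers $\hat P(2\pi l/K)$, $l\in\mathbb Z$, and its mean is $\mathbb E\|g\|_2^2$. We have

$$\hat P(\nu)=\sum_bG_b(p\nu)\int\mathbb E[g(t)g(t+bp)]e^{-\mathrm i\nu t}dt,\qquad G_b(y)=\sum_aJ_a(\Lambda)J_{a+b}(\Lambda)e^{\mathrm iay}.$$

The integrals have absolute sum at most $C\,\mathbb E\|g\|_*^2$. They contain the factor $\mathbb Ee^{-\mathrm i\nu\Delta}$, so they vanish for $|\nu|\ge\epsilon$. Furthermore,

$$\sum_bG_b(y)e^{\mathrm ibx}=e^{\mathrm i\Lambda(\sin x+\sin(y-x))}=e^{2\mathrm i\Lambda\sin(y/2)\cos(x-y/2)},$$

whence $|G_b(y)|=|J_b(2\Lambda\sin(y/2))|$. It follows that $|\hat P(\nu)|\le C(\Lambda|\nu|)^{-1/3}\mathbf 1_{|\nu|<\epsilon}$. By Parseval's identity,

$$\operatorname{Var}V(\tau)\le C\sum_{1\le l\le K}(\Lambda l/K)^{-2/3}\le CK\Lambda^{-2/3}\to0 .$$

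Lindeberg's theorem, applied conditionally, completes the proof. ∎

### C.2 The cross-correlation of two trains

Define

$$\mathcal B_i(x,y)=\mu_i^{-1}\int_{\mathbb R}q^\infty_{i,v}(x,y)\,\lambda_i^\infty(dv).$$

This form is invariant under a joint shift by $p$, and

$$|\mathcal B(x(\cdot-s),y(\cdot-t))|\le C\|x\|_*\|y\|_*\langle s-t\rangle^{-2}.\tag{9}$$

For pulses $g,h$ and a positive multiple $\ell$ of $p$, put

$$Z^{g,h,\ell}(u)=\sqrt\ell\sum_{a\in\mathbb Z}\mathcal B\big(g_a(\cdot-s),\,h_a(\cdot+u-s-y-a\ell)\big).\tag{10}$$

Here $s$ is uniform on $[0,p)$, $y$ is uniform on $[0,\ell)$, and these variables and the copies $g_a,h_a$ are all independent. The series converges by (9).

Given $M$, let $m$ be the largest integer with $m(m+1)\ell\le M$. Let $U_1,U_2$ be independent trains of $g,h$ with spacings $K_1=m\ell$ and $K_2=(m+1)\ell$. Take $\Lambda=M^{7/8}$. Then $K_j\Lambda^{-2/3}=O(M^{-1/12})$, so Proposition C.1 applies to both trains.

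**Proposition C.2.** *Along every design, $u\mapsto T(\Phi U_1,\Phi U_2^u)$ converges to $Z^{g,h,\ell}$.*

*Proof. Part I: the filter cancels.* The spectral densities of the trains are bounded and supported in $B$. By independence,

$$\mathbb E|T(\Phi U_1,\Phi U_2^u)-T(U_1,U_2^u)|^2\le C\iint_{B^2}|T(e^{\mathrm i\omega\cdot},e^{\mathrm i\omega'\cdot})|^2\,\big|e^{\mathrm i\Lambda(\sin p\omega+\sin p\omega')}-1\big|^2d\omega\,d\omega',$$

where $T$ is extended bilinearly. Put $z=|\sin(p(\omega+\omega')/2)|$. Summing a geometric series over the periods of $\lambda_i$ bounds the first factor by $C/(Mz^2)$. The second is at most $4\min(1,\Lambda^2z^2)$. The integral is therefore $O(\Lambda/M)$, which tends to zero.

*Part II: only nearby pulses contribute.* Expand $T(U_1,U_2^u)$ over pairs of pulse positions $(s',t')\in(\tau_1+K_1\mathbb Z)\times(\tau_2+K_2\mathbb Z)$. Given $\tau_1,\tau_2$, distinct terms are orthogonal. The pairs have intensity $1/(K_1K_2)$. Hence those in a region $E$ contribute a second moment at most

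$$\frac CM\iint_EI(s',t')^2ds'dt',\qquad I(s',t')=\int_0^M\langle v-s'\rangle^{-2}\langle v-t'\rangle^{-2}dv .$$

Since $I\le C\langle s'-t'\rangle^{-2}$ and $\iint I\le CM$, the region $|s'-t'|>A$ contributes $O(A^{-2})$. The region $s'\notin[\sqrt M,M-\sqrt M]$ contributes $O(M^{-1/2})$.

In the remaining terms, replace the integral in (2) by its continuum version over $\mathbb R$, and undo the rounding of $u$. For each realization of the two pulses, the error in this integral tends to zero uniformly in their positions, by uniform continuity and decay. It is dominated by $C\|g\|_*\|h\|_*$. The same orthogonality shows that the total error tends to zero in $L^2$.

We may likewise change the range of $s'$ to $[0,m(m+1)\ell)$, since this alters a set of length $o(M)$. As $K_1K_2/M\to\ell$, we are left with

$$\sqrt\ell\sum_{0\le s'<m(m+1)\ell,\ \ |t'-s'|\le A}\mathcal B\big(g_{s'}(\cdot-s'),\,h_{t'}(\cdot+u-t')\big).\tag{11}$$

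*Part III: each offset occurs once.* Put $s=\tau_1\bmod p$ and $y=(\tau_2-\tau_1)\bmod\ell$. These are independent and uniform. Because $m$ and $m+1$ are coprime, for each integer $a$ exactly one pair has $0\le s'<m(m+1)\ell$ and $t'-s'=y+a\ell$.

Every $s'$ is congruent to $s$ modulo $p$. Once $K_1>2A$, no pulse occurs twice in (11). So (11) has, jointly in $u$, exactly the law of (10) restricted to $|y+a\ell|\le A$. Let $A\to\infty$. ∎

### C.3 Choosing the pulses

Fix a metric, denoted dist, for weak convergence of the laws of $(Z(u))_{u\in\mathbb Q}$. This space of laws is separable. Call a process *reachable* if its law is in the closure of the laws of the $Z^{g,h,\ell}$, where $\epsilon,g,h,\ell$ vary subject to

$$\mathbb E|\hat g|^2\le2\pi f_1,\qquad\mathbb E|\hat h|^2\le2\pi f_2.\tag{12}$$

**Proposition C.3.** *If $S\ge0$ is independent of $Z^*$ and $\mathbb ES^2=1$, then $SZ^*$ is reachable. For overlapping windows, so is every $Z\in\mathcal S$ with spectral density exactly $\theta\theta^\top$.*

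*Proof.* Take a smooth even $\chi$ with values in $[0,1]$, supported in $B$ and equal to $1$ for $2\epsilon\le|\omega|\le1/(2\epsilon)$. Define real Schwartz functions by $\hat\psi_j=\chi\sqrt{2\pi f_j}$.

*Part I: long pulses.* Let $g$ be a pulse satisfying (12). Let $e$ be an independent, centred, continuous, strictly stationary process with spectral density at most $1/2\pi$. Put

$$h^0=\ell^{-1/2}\,\psi_2*(e\mathbf 1_{[-\ell,0]}).$$

The corresponding pulse satisfies $\mathbb E|\hat h|^2\le|\hat\psi_2|^2$, and hence (12). We claim that, as $\ell\to\infty$, the process $Z^{g,h,\ell}$ converges to

$$u\mapsto\mathcal B\big(g(\cdot-s),(\psi_2*e)^u\big).\tag{13}$$

Let $\Delta_a$ be the random shift in $h_a$, and put $b_a=s+y+a\ell+\Delta_a$. The $a$-th term of (10) equals

$$\int_{b_a-\ell}^{b_a}\mathcal B\big(g_a(\cdot-s),\psi_2(\cdot+u-t)\big)\,e_a(t-b_a)\,dt .$$

Given all the other variables, $e_a(\cdot-b_a)$ is a copy of $e$. For $a=0$ the endpoints tend to $-\infty$ and $+\infty$ in probability, so by (9) this term converges to (13).

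The other terms have total $L^1$ norm at most $C\sum_{a\ne0}\mathbb E\int_{b_a-\ell}^{b_a}\langle t\rangle^{-2}dt$. In this sum of expectations we may replace each $\Delta_a$ by $\Delta_0$. The intervals then tile the complement of $[b_0-\ell,b_0]$, so the sum tends to zero. Thus (13) is reachable.

In the rest of the proof we condition on $s_0=s+\Delta$, where $\Delta$ is the shift in $g$, and write $\Gamma(t_1,t_2)=\mathcal B(\psi_1(\cdot-t_1),\psi_2(\cdot-t_2))$.

*Part II: overlapping windows.* Plancherel's theorem gives

$$\Gamma(t_1,t_2)=(2\pi)^{-1/2}\int\chi^2\theta\,e^{\mathrm i\omega(t_1-t_2)}d\omega .$$

Since the spectral density of $Z$ is $\theta\theta^\top$ and $\theta_1>0$ almost everywhere, we can write $Z(u)=\int e^{\mathrm i\omega u}\theta(\omega)\zeta(d\omega)$. Here $\zeta$ is a scalar orthogonal random measure with Lebesgue control measure. Choose

$$g^0=\psi_1,\qquad e(t)=(2\pi)^{-1/2}\int_Be^{\mathrm i\omega t}\zeta(d\omega).$$

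The process $e$ is a real linear filter of $Z_1$, and so is strictly stationary. Being band-limited, it has a continuous version. Now (13) equals

$$\int\Gamma(s_0,t-u)e(t)\,dt=\int e^{\mathrm i\omega(u+s_0)}\chi^2\theta\,\zeta(d\omega).$$

By stationarity the shift $s_0$ does not affect the law. Without it, the right side converges in $L^2$ to $Z(u)$ as $\epsilon\to0$.

*Part III: scale mixtures.* Let $\mathsf w_1,\mathsf w_2$ be independent Brownian motions, and let $b$ be a multiple of $p$. Take

$$g^0=b^{-1/2}\int_0^b\psi_1(\cdot-t)\,d\mathsf w_1(t).$$

Integration by parts shows that $\|g^0\|_*\in L^2$, and $\mathbb E|\hat g|^2=|\hat\psi_1|^2$. Let $e$ be $S$ times an independent Gaussian process with spectral density $\mathbf 1_B/2\pi$. Then (13) has the law of $S$ times

$$b^{-1/2}\int_0^b\!\int_{\mathbb R}\Gamma(t_1+s_0,t_2-u)\,d\mathsf w_2(t_2)\,d\mathsf w_1(t_1).\tag{14}$$

By (9) and Schur's test, these bilinear forms have operator norm $O(b^{-1/2})$. By periodicity, their covariance at lag difference $u$ is

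$$\Theta^\chi(u)=\frac1p\int_0^p\!\int_{\mathbb R}\Gamma(t_1,t_2)\Gamma(t_1,t_2-u)^\top dt_2\,dt_1 .$$

Proposition B.2, applied in an orthonormal basis of $L^2(\mathbb R)$, shows that (14) converges as $b\to\infty$ to a Gaussian process with this covariance.

Insert the definition of $\mathcal B$ in $\Theta^\chi$. By periodicity we may restrict the first window position to $[0,p)$ and let $t_1$ range over $\mathbb R$. The integrals over $t_1$ and $t_2$ then give the kernels (8) with $f_j$ replaced by $\chi^2f_j$. So $\Theta^\chi$ is (7) with these kernels.

The integrands in (8) are bounded by $C\langle\omega\rangle^{-2}$. As $\epsilon\to0$, the modified integrands converge in $L^2(\mathbb R)$, and their $2\pi$-periodizations converge boundedly almost everywhere. The kernels therefore converge in $L^2(\mathbb R)$, and in $\ell^2$ of any translate of $\mathbb Z$, with bounds uniform in $t,t'$. By Cauchy–Schwarz, $\Theta^\chi\to\Theta$ for both types of window. ∎

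## D Theory

### D.1 Proof of Theorem 1

*Part I: the targets.* Call the processes in Proposition C.3 *targets*. Each has $\mathbb E|Z(0)|^2=\operatorname{tr}\Theta(0)$.

The targets are dense among the processes in (a) and (b). To see this, let $E$ be an independent event of small probability $\delta$. In (a), replace $S^2$ by $S^2+\delta^{-1}(1-\mathbb ES^2)\mathbf 1_E$. In (b), add $\delta^{-1/2}\mathbf 1_E$ times an independent Gaussian process carrying the missing spectral density.

Let $Z^{(1)},Z^{(2)},\dots$ list a countable dense set of targets, each infinitely often.

*Part II: one scale.* At stage $l$, use Proposition C.3 and Fatou's lemma to choose $\epsilon,g,h,\ell$ satisfying (12), with

$$\operatorname{dist}(Z^{g,h,\ell},Z^{(l)})<1/l,\qquad\mathbb E|Z^{g,h,\ell}(0)|^2>\operatorname{tr}\Theta(0)-1/l .$$

Then choose $k=k_l>k_{l-1}$ so large that $\xi_j=\Phi U_j$ have the following properties.

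1. The band $B/n_k$ is disjoint from the rescaled bands of all earlier stages.
2. The process $u\mapsto T(\xi_1,\xi_2^u)$ is within distance less than $2/l$ of $Z^{(l)}$, and $\mathbb E|T(\xi_1,\xi_2)|^2>\operatorname{tr}\Theta(0)-2/l$.
3. For $j=1,2$ and $\eta=a^{-H_j}\sum_{\nu=1}^lb_\nu(\xi_j(at_\nu)-\xi_j(0))$,
$$\sup_{a>0,\ |b_\nu|\le l,\ |t_\nu|\le l}\big|\mathbb Ee^{\mathrm i\eta}-e^{-\mathbb E\eta^2/2}\big|<2^{-l}.$$

Property 1 holds for large $k$, and property 2 follows from Proposition C.2 and Fatou's lemma.

For property 3, recall that the spectral density of $\xi_j$ has compact support and does not depend on $k$. Hence $\mathbb E\eta^2\le C\min(a^{2-2H_j},a^{-2H_j})$, which handles very small and very large $a$. On the remaining compact parameter set, the functions $\mathbb Ee^{\mathrm i\eta}$ are equicontinuous. The convergence in Proposition C.1 is therefore uniform there.

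The lattices make the trains non-mixing, so we perturb them. With $k$ fixed, replace each lattice by a stationary renewal process with spacings uniform on $[K_j-\delta,K_j+\delta]$. The spectral densities are unchanged, because the pulses are centred and the intensity is the same. A stationary renewal process with absolutely continuous spacings and i.i.d. marks is mixing, and so the new $\xi_j$ are mixing.

As $\delta\to0$, the pulse positions converge in law to the lattice. Distant pulses are uniformly negligible, since $\|\Phi g\|_*,\|\Phi h\|_*\in L^2$. So the finite-dimensional distributions of the $\xi_j$ converge. The form $T$ involves only finitely many values. Hence, by Fatou's lemma and the same equicontinuity, properties 2 and 3 persist for small $\delta$.

Call the resulting processes $\xi_{j,l}$, and take them all independent.

*Part III: superposition.* Define

$$X_j(t)=X_j^0(t)+\sum_l n_{k_l}^{H_j}\big(\xi_{j,l}(t/n_{k_l})-\xi_{j,l}(0)\big),\qquad Y_j(t)=X_j(t)-X_j(t-1).$$

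By (12) and the homogeneity of $f_j$, each summand has spectral density at most $f_j$. Their supports are disjoint by property 1. Let $X_j^0$ be an independent centred Gaussian process with stationary increments which carries the remainder of $f_j$.

The series converges in $L^2$, and $Y_j$ has exactly the fGn covariance. It is mixing, being a factor of a countable product of mixing systems.

To check admissibility, consider $a^{-H_j}\sum_\nu b_\nu X_j(at_\nu)$ as $a\to\infty$. This is a sum of independent terms whose total variance is that of the corresponding fBm combination. Each fixed stage contributes a vanishing variance. By property 3, for large $l_0$ the stages $l\ge l_0$ may be replaced by Gaussian variables of the same variances, changing the characteristic function by at most $\sum_{l\ge l_0}2^{-l}$. Thus the partial sums converge to fBm.

*Part IV: the null limits.* At $k=k_l$ we have, on the grid, $x_j=\xi_{j,l}-\xi_{j,l}(0)+x_j'$. The four processes $\xi_{1,l},\xi_{2,l},x_1',x_2'$ are centred and independent. Since $T$ annihilates constants, orthogonality and stationarity give

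$$\mathbb E|T(x_1,x_2^u)-T(\xi_{1,l},\xi_{2,l}^u)|^2=\mathbb E|T(x_1,x_2)|^2-\mathbb E|T(\xi_{1,l},\xi_{2,l})|^2\le o(1)+2/l,$$

by Proposition B.1 and property 2. With Proposition A.1, this shows that $\operatorname{dist}(Z_{k_l},Z^{(l)})\to0$.

Every process in (a) and (b) is consequently a subsequential limit at rational lags. Convergence extends to real lags because these processes are continuous in $L^2$, and

$$\mathbb E|T(x_1,x_2^u)-T(x_1,x_2^{u'})|^2\to2\operatorname{tr}\big(\Theta(0)-\Theta(u'-u)\big)$$

with $\Theta$ continuous.

*Part V: the converse.* Let $Z$ be a null limit of an admissible pair satisfying (C), with overlapping windows. By Proposition A.1, it is also a limit of $u\mapsto T(x_1,x_2^u)$.

This process is strictly stationary on $\mathbb Z/n$, because $Y_2$ is stationary and independent of $Y_1$. By Proposition B.1, it is bounded in $L^2$, and changing a lag by $1/n$ has a vanishing effect. Hence $Z$ is centred and strictly stationary. For real vectors $b_\nu$, Fatou's lemma gives

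$$\mathbb E\Big(\sum_\nu b_\nu^\top Z(u_\nu)\Big)^2\le\int\Big|\sum_\nu b_\nu^\top\theta(\omega)e^{\mathrm i\omega u_\nu}\Big|^2d\omega .$$

So $Z$ is continuous in $L^2$, and $\Theta$ minus its covariance is a continuous positive definite matrix function. By Bochner's theorem, the spectral measure of $Z$ is at most $\theta\theta^\top d\omega$. Thus $Z\in\mathcal S$. ∎

### D.2 Proof of Theorem 2

*Part (a).* The variable $T_i(x_1,x_2^u)$ is a bilinear form in the two standardized innovation sequences. Its matrix is $\mu_i^{-1}M^{-1/2}E_1^*E_2$, where $E_j$ maps innovations to residuals in $L^2(\lambda_i\otimes\operatorname{av})$. The operator $E_jE_j^*$ has kernel $R_j$.

Schur's test and (5) give $\|E_j\|_{op}^2\le CM^{2H_j-1+\delta}$. If $\gamma_j$ is eventually monotone, (6) gives $\|E_j\|_{op}\le C$. Under (C), the operator norm of the form therefore tends to zero. The same holds for linear combinations over scales and lags. Propositions A.1, B.1 and B.2 now give the result.

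*Part (b).* For $M\ge1$ put

$$r_j(t)=(1+t^2)^{H_j-1}e^{-t^2/M^2}.$$

This is a mixture of Gaussian kernels, so $r_j(t)\cos t$ is a covariance. Let $\eta_1,\eta_2$ be independent stationary Gaussian processes with these covariances. Uniformly in $M$,

$$|r_j|+|r_j''|\le C\langle t\rangle^{2H_j-2},\qquad|r_j'|\le C\langle t\rangle^{2H_j-3}.$$

We first study $T(\eta_1,\eta_2)$. Put $a_i=D_{i,0}e^{\mathrm i\cdot}$ and $w_i=\operatorname{av}|a_i|^2$, so that $w_i\to W(c_i)>0$. The residual kernel of $\eta_j$ is

$$r_j(z)\operatorname{Re}\big(e^{\mathrm iz}\overline{a_i(t)}a_{i'}(t')\big)+O(\langle z\rangle^{2H_j-3}).$$

At lag zero, and with $z=v'-v$, the integrand of (3) is therefore

$$\tfrac12r_1(z)r_2(z)\big(w_iw_{i'}+\operatorname{Re}(b\,e^{2\mathrm iz})\big)+O(\langle z\rangle^{2H+2G-5}),$$

where $b$ is bounded and does not depend on $z$.

The error term is integrable. The integrals of $e^{2\mathrm iv}$ against $\lambda_{i'}$ over intervals are bounded, since $c_{i'}\notin\pi\mathbb Z$. As $r_1r_2$ has total variation $2$, summation by parts shows that the oscillating term also contributes $O(1)$. So $\Xi_i=\mu_iT_i(\eta_1,\eta_2)/w_i$ satisfy

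$$\mathbb E\,\Xi_i\Xi_{i'}=V+O(1),\qquad V=\frac1{2M}\iint_{[0,M]^2}(r_1r_2)(v'-v)\,dv\,dv'\asymp\beta(M)^2 .$$

In particular, $\Xi_i-\Xi_1$ is bounded in $L^2$.

The Carbery–Wright inequality [17] states that $\Pr(|Q|\le x\|Q\|_2)\le C\sqrt x$ for every non-zero polynomial $Q$ of degree two in Gaussian variables, with $C$ absolute. Hence

$$\Xi_i=\Xi_1+O_P(1),\qquad\beta(M)/|\Xi_1|=O_P(1).\tag{15}$$

Now take independent fBms $B_j$ and independent copies $\eta_{j,l}$ with parameter $M_{k_l}$. Define

$$X_j(t)=B_j(t)+\sum_l\epsilon_l\,n_{k_l}^{H_j}\big(\eta_{j,l}(t/n_{k_l})-\eta_{j,l}(0)\big).$$

The parameters are chosen inductively. Set $M_{k_0}=1$ and $\epsilon_l^2=\delta'2^{-l}/M_{k_{l-1}}$, for a small $\delta'\le1$. Then take $k_l$ so large that

- $M_{k_l}>M_{k_{l-1}}$ and $\epsilon_l^2\beta(M_{k_l})\ge l(1+\phi_{k_l})$;
- the earlier summands, viewed at scale $n_{k_l}$ and divided by $n_{k_l}^{H_j}$, have residual kernels at most $\langle z\rangle^{-2}$ in total.

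The second requirement can be met because the earlier summands are, up to additive constants, fixed stationary processes with rapidly decreasing covariances.

The $l$-th summand adds to $\gamma_j(t)$ a second difference bounded by

$$C\epsilon_l^2n_{k_l}^{2H_j-2}\langle t/n_{k_l}\rangle^{2H_j-2}\le C\epsilon_l^2\langle t\rangle^{2H_j-2}.$$

For fixed $l$ this term decays faster than any power of $t$. For small $\delta'$, dominated convergence gives the assertions about $\gamma_j$, and $\sigma_j(n)\sim n^{H_j}$. The increments $Y_j$ are Gaussian with a spectral density, and hence linear.

At $k=k_l$ write $n^{-H_j}X_j(n\,\cdot)=\epsilon_l\eta_{j,l}+x_j'$, up to a constant. The fBm, the earlier summands and the later summands contribute, respectively, at most

$$C\langle z\rangle^{2H_j-3},\qquad\langle z\rangle^{-2},\qquad C\sum_{l'>l}\epsilon_{l'}^2\le C/M$$

to the residual kernel of $x_j'$. This kernel thus has bounded absolute integral over $|z|\le M$, and all the kernels are bounded. By (3), every term involving $x_1'$ or $x_2'$ is bounded in $L^2$. Proposition A.1 and (15) give

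$$Z_{k_l,i}(0)=(1+o_P(1))\Big(\frac{w_i}{\mu_i}\,\epsilon_l^2\,\Xi_1+O_P(1)\Big).$$

Finally, $\epsilon_l^2|\Xi_1|/(1+\phi_{k_l})\to\infty$ in probability. With probability tending to one, all coordinates have the sign of $\Xi_1$ and exceed $\phi_{k_l}$ in absolute value.

These Gaussian processes also satisfy $\mathbb E|X_j(t)-X_j(s)|^2\le C|t-s|^{2H_j}$ for all real $s,t$. By Kolmogorov's chaining argument, they meet the maximal inequality and the Hölder condition imposed in [4, Proposition D.7].

*Part (c).* When the $L_j$ have positive finite limits, (4) gives

$$|R_j(z)|\le C\langle z\rangle^{2H_j-3}+o(1)\langle z\rangle^{2H_j-2}$$

uniformly in $z$. Equation (3) then yields $\mathbb E|T(x_1,x_2)|^2=O(1)+o(\beta(M)^2)$. Proposition A.1 completes the proof. ∎
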